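# THE N-PATH BOUND VERSUS THE HELD-KARP BOUND UNDER THE TRIANGLE INEQUALITY: A THRESHOLD AT 4-CYCLES FOR SYMMETRIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The n-path relaxation of the traveling salesman problem replaces tours by closed walks of exactly n arcs. It is commonly tightened by forbidding cycles of at most k arcs. We ask by what factor the resulting bound can exceed the Held-Karp bound when the distances satisfy the triangle inequality. For symmetric distances and k = 2 or 3, the worst-case factor is $1+\Theta(n^{-1/2})$, even if all subtour constraints are added to the n-path relaxation. For symmetric distances and k ≥ 4, the worst-case factor is at least 10/9 for every n ≥ 6. The upper bound for k ≤ 3 rests on a decomposition of every point of the subtour polytope into walks that neither turn back nor close a triangle. For asymmetric distances and k = 1 or 2, the factor never exceeds 2 and can be arbitrarily close to 3/2.

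## INTRODUCTION

Houck, Picard, Queyranne and Vemuganti [11] obtained a lower bound for the traveling salesman problem (TSP) from shortest n-paths with vertex penalties. Their bound is the linear programming bound of the time-indexed formulation [15], and they proved that it is at least the assignment bound. They also showed how to exclude oscillations, that is, cycles of two arcs, and they counted the n-paths that remain when longer cycles are excluded. Such relaxations are now standard in routing [5,12], and they are often combined with cutting planes [1]. The related formulations have been classified by inclusion of their polyhedra [7,9].

The bounds in Table 1 of [11] are compared with those of Held and Karp [10]. Among the problems with the triangle inequality, n-paths without oscillations are slightly behind on the symmetric ones, and level or slightly ahead on the asymmetric ones. This raises a question which we have not found in the literature. How far ahead can n-paths be, and how long must the excluded cycles be before the lead is substantial?

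The closest work is that of Goemans [8], who measured the worst-case improvement of the subtour bound by classes of inequalities and found, for example, 10/9 for combs. For n-paths, the only upper estimates known to us come from the integrality gap of the Held-Karp bound. They are 3/2 or marginally less for symmetric problems [13,19], and constants well above 2 for asymmetric ones [16,17]. Since the symmetric gap is at least 4/3, no estimate of this kind can tend to one.

Section 2 defines the relaxations. Section 3 gives the decomposition of the subtour polytope, and section 4 bounds the optimal penalties. In section 5 it is shown that, for symmetric distances with the triangle inequality, excluding cycles of at most three arcs improves the Held-Karp bound by a factor of at most $1+O(n^{-1/2})$. Section 6 shows that this order is attained by excluding oscillations alone, and that excluding cycles of four arcs can give 10/9. Section 7 treats asymmetric distances, where we locate the worst-case factor for k ≤ 2 between 3/2 and 2 but do not determine it.

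## 2. N-PATHS WITHOUT SHORT CYCLES AND THE SUBTOUR POLYTOPE

Let $V=\{1,\dots,n\}$ and $I=V\setminus\{1\}$. Unless stated otherwise, the distances d are finite and nonnegative, vanish on the diagonal, and satisfy the triangle inequality. T denotes the length of an optimal tour.

A walk is a sequence of vertices in which consecutive entries differ. An n-path is a walk $1,i_1,\dots,i_{n-1},1$ whose intermediate entries lie in I. Let $C_k$ be the set of n-paths in which equal intermediate entries are more than k positions apart. Thus $C_1$ contains all n-paths, and $C_2$ contains those without oscillations. Writing $\nu_\sigma(i)$ for the number of visits of σ to i, consider

$$(\mathrm{LP}_k)\qquad \text{Minimize }\sum_{\sigma\in C_k} d(\sigma)\lambda_\sigma\quad\text{s.t.}\quad \sum_{\sigma\in C_k}\nu_\sigma(i)\lambda_\sigma=1\ \ (i\in I),\quad \lambda\ge0 .$$

The constraints imply $\sum\lambda_\sigma=1$, so a solution is a random n-path that visits each vertex once on average. Let $z_k$ be the optimal value. Let $z_k^+$ be the optimal value when we also impose the subtour constraints, which require the random n-path to leave every nonempty proper subset of V at least once on average. Both values are nondecreasing in k, and $z_k\le z_k^+\le T$.

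The Held-Karp bound $z_{HK}$ is the minimum of $d\cdot x$ over arc vectors $x\ge0$ that have in-degree and out-degree one at each vertex and carry at least one unit out of every nonempty proper subset. Clearly $z_{HK}\le z_k^+$. For symmetric distances, $z_{HK}$ is the minimum of $d\cdot x$ over the subtour polytope P(V). Here, for $|U|\ge3$, P(U) consists of the edge vectors $x\ge0$ with

$$x(\delta(u))=2\quad(u\in U),\qquad x(\delta(S))\ge2\quad(\emptyset\ne S\subsetneq U).$$

Every coordinate of such a vector is at most 1. We use three published results.

- **(A)** Every extreme point of P(U) has at least three coordinates equal to 1 [3].
- **(B)** For symmetric distances with the triangle inequality, $T\le\frac32 z_{HK}$ [19].
- **(C)** For possibly asymmetric distances with the triangle inequality, deleting a vertex does not increase $z_{HK}$ [18].

We also need an elementary fact about transportation problems.

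**Lemma 1.** Let α and β be nonnegative vectors, each with sum θ, such that $\alpha(q)+\beta(q)\le\theta$ for all q. Then there is a nonnegative matrix with row sums α, column sums β and zero diagonal.

**Proof:** Any two rows together can ship to every column. Hence the only supply-demand conditions to check are those for single rows, and these read $\alpha(q)\le\theta-\beta(q)$. ∎

Distances are symmetric in sections 3 to 6.

## 3. A DECOMPOSITION OF THE SUBTOUR POLYTOPE

Call a walk *admissible* if equal entries are at least four positions apart. Thus $C_3$ is the set of admissible n-paths. A *circuit* is a closed walk whose periodic repetition is admissible. A circuit may visit a vertex more than once. In linear combinations, a walk stands for the vector that counts its uses of each edge.

**Theorem 1.** Let $x\in P(U)$, and let r and v be distinct vertices of U. Then x is a nonnegative combination of

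(i) admissible walks from r to v that meet $\{r,v\}$ only at their ends, and

(ii) circuits that avoid r and v.

The walks in (i) have total weight 2.

**Proof:** The last assertion follows from the degree equation at r. We prove the rest by induction on |U|. If $U=\{r,u,v\}$, take the walks $r,v$ and $r,u,v$.

Let $|U|\ge4$. By convexity we may assume that x is an extreme point. By (A), there is an edge $ab\ne rv$ with $x(ab)=1$. Contract it to a vertex s and add up parallel edges. The resulting vector x′ lies in the smaller subtour polytope. If ab contains r or v, then s takes the role of that vertex. Decompose x′ by induction.

Suppose first that $a=r$. For each q, the walks beginning with $s,q$ have total weight $x(rq)+x(bq)$. Let weight $x(rq)$ of them begin with $r,q$, and let the rest begin with $r,b,q$. The edge rb then receives weight 1. Admissibility is preserved, because r and b occur at most once in any walk. The case in which ab contains v is symmetric.

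Now suppose that ab avoids r and v. Orient the circuits arbitrarily, and cut all walks and circuits at every visit to s. The resulting *segments* have weight 1 arriving at s and weight 1 leaving s. A segment from s to s has at least four edges.

Reassign every segment end at s to a or to b, splitting weights if necessary, so that each edge qa and qb receives its value in x. Let $\alpha_a(q)$ be the weight of the segments that end with $q,a$, and let $\beta_a(q)$ be the weight of those that begin with $a,q$. Define $\alpha_b$ and $\beta_b$ likewise. The edges at a other than ab have total value 1, and the same holds at b. Hence $\alpha_a$ and $\beta_b$ have a common sum θ, while $\alpha_b$ and $\beta_a$ both have sum $1-\theta$. Put

$$F(q)=\alpha_a(q)+\beta_b(q),\qquad G(q)=\alpha_b(q)+\beta_a(q).$$

Then

$$F(q)+G(q)=x'(qs)\le1,\qquad \sum_qF(q)=2\theta,\qquad \sum_qG(q)=2(1-\theta).\tag{3.1}$$

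We claim that the reassignment can be chosen so that

$$F(q)\le\theta\quad\text{and}\quad G(q)\le1-\theta\qquad\text{for all }q.\tag{3.2}$$

Suppose that $\varepsilon=F(q)-\theta>0$. Neither $\alpha_a(q)$ nor $\beta_b(q)$ exceeds θ, so both are at least ε. Move weight ε of the arrivals from q from a to b, and move weight ε of the departures toward q from b to a. The edge values are unchanged. The value F(q) falls by 2ε and θ falls by ε, so now $F(q)=\theta$. By (3.1), all the inequalities on F then hold.

If an inequality on G fails, say at q′, make the opposite exchange there. This gives $G(q')=1-\theta$, so all the inequalities on G hold, and $F(q')\le\theta$ by (3.1). The other values of F are unchanged and θ has increased. This proves (3.2).

By Lemma 1, the segments ending at a can be paired fractionally with those beginning at b so that the sequence $q,a,b,q$ never occurs. Join each pair by the edge ab. In the same way, join the segments ending at b to those beginning at a. The edge ab receives weight $\theta+(1-\theta)=1$.

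The pairing is a flow on a digraph whose nodes are the segments. Decomposing this flow gives walks from r to v and closed walks avoiding r and v. Together with the walks and circuits that did not visit s, they sum to x.

It remains to check admissibility. A repetition at distance at most three cannot lie within one segment. It cannot be a repetition of a or b, since two passages through ab are separated by a segment of at least four edges. It must therefore be $q,a,b,q$ or $q,b,a,q$, and these were excluded. ∎

The walks in Theorem 1 have arbitrary numbers of edges. The next two sections show what it costs to obtain exactly n.

## 4. OPTIMAL PENALTIES

In this section and the next, n is sufficiently large. Associate penalties $\pi_i$ with the vertices of I, and put $\pi_1=0$. Associate multipliers $y_S\ge0$ with the sets satisfying $2\le|S|\le n-2$; the other subtour constraints hold automatically. Define

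$$\Pi=\sum_i\pi_i,\qquad Y=\sum_Sy_S,\qquad D(uv)=\sum_{S:\,uv\in\delta(S)}y_S,$$

$$c(uv)=d(uv)-D(uv)-\tfrac12(\pi_u+\pi_v).$$

The function D is nonnegative and satisfies the triangle inequality. By duality, π and y can be chosen so that

$$0\le z_3^+=\min_{\sigma\in C_3}c(\sigma)+\Pi+2Y.\tag{4.1}$$

Adding one constant to all the penalties on I preserves (4.1). Let H consist of $\lceil(n-1)/2\rceil$ vertices of I with the largest penalties. We normalize so that the smallest penalty in H is zero.

**Lemma 2.** $Y\le8T$ and $\sum_i|\pi_i|\le18T$.

**Proof:** If a tour crosses each cut δ(S) exactly $m_S$ times, then (4.1) shows that its length is at least $\sum_Sy_S(m_S-2)$.

Partition the edges of an optimal tour into five classes, so that any two edges in one class have at least two other edges between them. This can be done greedily. For each class, interchange the two ends of every edge in the class. We obtain five tours, each of length at most 3T.

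If S is not an interval of the optimal tour, that tour crosses δ(S) at least four times. If S is an interval, then so does the tour in which the ends of a boundary edge of S were interchanged. Summing over the six tours gives $2Y\le16T$.

Next, go twice around H in the order of the optimal tour. If n−1 is odd, omit one visit to a vertex with zero penalty. This is a member of $C_3$ with length at most 2T. Substituting it in (4.1) gives $0\le2T-\sum_i|\pi_i|+2Y$. ∎

For $u\in I$, let N(u) consist of u and the next eight vertices of I in the cyclic order of the optimal tour. Put $w(1)=0$ and

$$w(u)=\sum_{p\in N(u)}\bigl(2d(up)+|\pi_p|\bigr).$$

The triangle inequality and Lemma 2 give

$$\sum_uw(u)\le2(1+2+\dots+8)T+9\cdot18T=234T=:W.$$

The next lemma shows that w(u) pays for a local repair at u.

**Lemma 3.** Let A be an admissible walk ending at $p\in I$, and let B be an admissible walk starting at $q\in I$. There are $p_1,p_2,p_3\in N(p)$ such that $A,p_1,p_2,p_3,B$ is admissible and has c-length at most

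$$c(A)+c(pq)+c(B)+w(p)-|\pi_p|.$$

If p = q, this is at most $c(A)+c(B)+w(p)$.

**Proof:** Choose three distinct vertices of N(p) that differ from the last three entries of A and the first three entries of B. The resulting walk is admissible. Compared with the direct step from p to q, the detour adds at most $2\sum_jd(pp_j)$ to the d-length, and it does not decrease the D-length. The new penalties contribute at most $\sum_j|\pi_{p_j}|$, and no $p_j$ equals p. For the last assertion, note that $c(pp)=-\pi_p$. ∎

We call this operation a *splice* at p. When p = q it adds four edges. The same proof applies to $c+\gamma D$ in place of c, for any $0\le\gamma\le1$.

## 5. RELATION BETWEEN LP₃ AND THE HELD-KARP BOUND

**Theorem 2.** There is an absolute constant K such that, for symmetric distances with the triangle inequality,

$$z_3^+\le\Bigl(1+\frac K{\sqrt n}\Bigr)z_{HK}.$$

**Proof:** By (B) we may assume that n is large, and we may also assume that T > 0. Put

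$$\gamma=7/\sqrt n,\qquad M=z_{HK}-\Pi-2Y.$$

We shall construct a member of $C_3$ whose c-length is at most $M+14\gamma W$. The theorem then follows from (4.1) and (B). The n-path will go out for about n/2 steps and return by the same route.

*Step 1. Modified lengths.* Let

$$e(uv)=D(uv)+\tfrac12\bigl(w(u)+w(v)\bigr).$$

Let μ be the least mean of $c+\gamma e$ over the edges of a circuit in I. Circuits correspond to closed walks in a finite digraph on triples of vertices, so the minimum is attained by some circuit Z. As is usual with minimum mean cycles [14], we put

$$\hat c=c+\gamma e-\mu .$$

Every circuit in I has nonnegative $\hat c$-length, and $\hat c(Z)=0$.

The optimal tour, restricted to I, shows that $\mu\le(19T+\gamma W)/(n-1)$. In the other direction, some n−2 consecutive edges of the periodic repetition of Z have c-length at most $(n-2)\mu$. Joining their ends to vertex 1 adds at most 19T and gives a member of $C_3$. Hence (4.1) and Lemma 2 yield $0\le(n-2)\mu+53T$. For large n it follows that

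$$|\mu|\le W/n.\tag{5.1}$$

Consequently, a splice of two walks at a common end p adds at most $w(p)+5\gamma W$ to their total $\hat c$-length.

*Step 2. A long inexpensive walk.* For $u\in I$, let f(u) be the least $\hat c$-length of an admissible walk from 1 to u that does not return to 1. The minimum exists because no circuit in I is negative.

Let $x\in P(V)$ attain $z_{HK}$. Apply Theorem 1 with r = 1 and v = u. Since $D\cdot x\ge2Y$ and $2Y\le W$, we get

$$2f(u)\le\hat c\cdot x\le M+2\gamma W-n\mu\qquad(u\in I).\tag{5.2}$$

Now let v be a vertex of Z with the smallest value of w. Take a walk $1=u_0,u_1,\dots,u_\tau=v$ attaining f(v), and continue it around Z forever. The two parts are admissible separately, though perhaps not at their junction. Let g(t) be the $\hat c$-length of the first t edges. We claim that

$$g(t)\le f(u_t)+w(u_t)+5\gamma W\qquad(t\ge1).\tag{5.3}$$

If $t\le\tau$, put $t'=\tau$. Otherwise choose $t'\ge t$ such that $t'-\tau$ is a multiple of the number of edges of Z. In both cases the walk $u_t,\dots,u_{t'}$ is admissible and ends at v, and $g(t')=f(v)$. Splice it onto a walk attaining $f(u_t)$. This gives

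$$f(v)\le f(u_t)+w(u_t)+5\gamma W+g(t')-g(t),$$

which is (5.3).

*Step 3. Turning back.* Give index s the weight $w(u_s)+D(u_su_{s+1})$. Let $B_t$ be W plus the total weight of the indices $1,\dots,t-1$. Then

$$c(u_0,\dots,u_t)\le g(t)+t\mu-\gamma(B_t-W).$$

Form a closed walk $\sigma_t$ by going out to $u_t$ and returning along the same route. Splice at $u_t$. If $t>\tau$, also splice at both passages through the junction; in that case $w(v)\le w(u_t)$. The walk $\sigma_t$ is admissible and has 2t+4 or 2t+12 edges. Its splices cost at most $3w(u_t)$ in c-length. By (5.2) and (5.3),

$$c(\sigma_t)\le M+14\gamma W+(2t-n)\mu+5w(u_t)-2\gamma B_t.\tag{5.4}$$

Put $h=\lceil n/2\rceil$, and let $t=h+j$ be the first index at least h for which $5w(u_t)\le\gamma B_t$. At every index $s\ge h$ where this condition fails, we have

$$B_{s+1}>(1+\gamma/5)B_s\quad\text{and}\quad W\le B_s<5W/\gamma .$$

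Therefore t exists, $j=O(\sqrt n\log n)$, and $B_t\ge(1+\gamma j/5)B_h$. From (5.1) and (5.4),

$$c(\sigma_t)\le M+14\gamma W+\Bigl(\frac{2j+1}n-\gamma-\frac{\gamma^2j}5\Bigr)B_h.\tag{5.5}$$

*Step 4. Obtaining exactly n edges.* Let L be the number of edges of $\sigma_t$ minus n−3. Then $7\le L\le2j+16$, so L = o(n).

Among the indices $1,\dots,h-1$ there are at least $n/(3(L+1))$ disjoint blocks of L+1 consecutive indices that avoid τ. One of these blocks has weight at most

$$3(L+1)B_h/n\le(6j+51)B_h/n.$$

On the outward part of $\sigma_t$, delete the last L entries of this block. Then splice the two remaining walks at the first entry of the block. The result has exactly n edges and belongs to $C_3$.

The deletion does not increase the d-length. It loses only the penalties of the deleted entries and, at most, the D-lengths of the edges leaving the entries of the block. Since $|\pi_u|\le w(u)$, the deletion and the splice together add at most the weight of the block to the c-length. By (5.5), the resulting n-path has c-length at most

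$$M+14\gamma W+\Bigl(\frac{8j+52}n-\gamma-\frac{\gamma^2j}5\Bigr)B_h .$$

The last term is nonpositive, because $\gamma^2/5>8/n$ and $\gamma\ge52/n$ for large n. ∎

The following section shows that neither the order $n^{-1/2}$ nor the restriction to k ≤ 3 can be improved.

## 6. SYMMETRIC PROBLEMS ON WHICH N-PATHS ARE STRONGER

Both examples use the classical fractional point of the prism (see [2,8]). It consists of two triangles $a_1a_2a_3$ and $b_1b_2b_3$, whose edges have value 1/2, and three disjoint paths from $a_i$ to $b_i$, whose edges have value 1. This point lies in the subtour polytope whatever the lengths of the paths.

**Theorem 3.** For every sufficiently large n there are symmetric distances with the triangle inequality such that

$$z_2\ge\Bigl(1+\frac{\sqrt n-4}{4n}\Bigr)z_{HK}>0.$$

**Proof:** Choose integers m and L with $\sqrt n-2<m\le\sqrt n$ and $n=2L+m+3$. Let G be a prism in which the second and third paths, called *rungs*, have m edges each. Vertex 1 lies on the first path, at L edges from $a_1$ and L−m edges from $b_1$. Let $e^*$ be the first edge from vertex 1 toward $b_1$. The graph G has n vertices.

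Put $\pi_u=m$ on all vertices of the rungs, and $\pi_u=1$ on all other vertices, including vertex 1. Put κ = 0 on the rung edges, $\kappa(e^*)=m+1$, and κ = 1 on the other edges. Give each edge uv of G the length $\kappa(uv)+\frac12(\pi_u+\pi_v)$, and let d be the shortest path distance. The prism point gives

$$z_{HK}\le\pi(V)+2L+3=2n+2m^2-m-2\le4n.\tag{6.1}$$

Take $\sigma\in C_2$ and replace each of its steps by a shortest path in G. We obtain a closed walk Ω with $N\ge n$ edges. Of its N visits to vertices, n are entries of σ; call the other visits *skipped*. Let Φ be κ(Ω) plus the penalties of the skipped visits. Then

$$d(\sigma)=\Phi+\pi_1+\sum_{i\in I}\pi_i\nu_\sigma(i).$$

We show that $\Phi\ge2L+m+1$. Averaging over a solution of LP₂ and using (6.1) then gives $z_2\ge z_{HK}+m-2$, which proves the theorem.

If Ω reaches a rung, then $\kappa(\Omega)\ge2L+2$. So the claim holds if any visit to a rung vertex is skipped.

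Suppose that no such visit is skipped. Then Ω cannot turn back inside a rung, since σ has no oscillation. Its rung edges therefore form some number p of complete traversals. If Ω uses $e^*$ exactly β times, then

$$\kappa(\Omega)=N+(\beta-p)m .$$

The edge $e^*$ and one edge from each rung form a cut of G, so β−p is even. If $\beta\ge p$, then $\Phi\ge N\ge2L+m+3$. If $\beta<p$, then Ω reaches a rung and

$$N\ge\kappa(\Omega)+2m\ge n+m-1.\tag{6.2}$$

At least m−1 visits are then skipped, and so $\Phi\ge(2L+2)+(m-1)$. ∎

The same graph shows that Theorem 2 needs the triangle inequality. Give the edges of G length 0 and all other edges length 1, so that $z_{HK}=0$. By (6.2), every member of $C_2$ lying in G has $\beta\ge p$. A solution of LP₂ using only such n-paths would have β = 1 and p = 2 on average, as one sees from the constraints at the vertices of degree two. Hence $z_2>0$.

**Theorem 4.** For every n ≥ 6 there are symmetric distances with the triangle inequality such that $z_{HK}\le9$ and $z_k\ge10$ for all k ≥ 4.

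**Proof:** For $i\ne j$ in $\{1,2,3\}$, put

$$d(a_ib_i)=1,\qquad d(a_ia_j)=d(b_ib_j)=2,\qquad d(a_ib_j)=3 .$$

Let $a_1$ be vertex 1, and replace $b_1$ by n−5 copies at distance zero from each other. The prism point, with the copies strung along its first path, has cost 9.

Put penalty 2 on each vertex of $S=\{a_2,a_3,b_2,b_3\}$ and penalty 0 elsewhere. Subtract from every edge half the penalties of its ends. Say that an edge *changes side* if it joins an a-vertex to a b-vertex. The reduced lengths are as follows.

- The two rungs $a_2b_2$ and $a_3b_3$ have length −1.
- Any other edge within S has length 1 if it changes side, and 0 otherwise.
- An edge with one end in S has length 2 if it changes side, and 1 otherwise.
- An edge with no end in S has length 1 if it changes side, and 0 otherwise.

In a member of $C_4$, any five consecutive intermediate entries are distinct. It therefore visits a copy of $b_1$. Cut it at all such visits. The interior of each piece consists of distinct vertices of S, so a piece uses each rung at most once.

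A piece between two copies has reduced length at least 0. A piece between vertex 1 and a copy has reduced length at least 1. This is clear if it uses at most one rung. If it uses both, then some other edge of the piece changes side, because the number of changes is odd, and the bound follows again.

There are two pieces of the second kind. Hence every member of $C_4$ has reduced length at least 2, and $z_4\ge2+8$. ∎

Theorems 2, 3 and 4 combine as follows.

**Corollary.** Let $R_k(n)$ be the supremum of $z_k/z_{HK}$, or of $z_k^+/z_{HK}$, over symmetric n-vertex problems with the triangle inequality and $z_{HK}>0$. Then $R_k(n)=1+\Theta(n^{-1/2})$ for k = 2 and k = 3, while $R_k(n)\ge10/9$ for k ≥ 4 and n ≥ 6.

## 7. ASYMMETRIC PROBLEMS

The proof of Theorem 2 retraces a walk, which is not possible without symmetry. A weaker bound still holds.

**Theorem 5.** For n ≥ 4 and possibly asymmetric distances with the triangle inequality, $z_2^+\le2z_{HK}$.

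**Proof:** Let x′ be an optimal Held-Karp solution on I. By (C), $d\cdot x'\le z_{HK}$. For distinct $p,u\in I$, the subtour constraints give $x'(p,u)+x'(u,p)\le1$. By Lemma 1, the flow entering each vertex u can be paired with the flow leaving it so that the sequence $p,u,p$ never occurs.

These pairings define a Markov chain on arcs with stationary distribution $x'/(n-1)$. Run the stationary chain for n−2 arcs, and join both ends to vertex 1. The result is a random member of $C_2$, and each of its n−1 intermediate entries is uniform on I. It is therefore a solution of LP₂.

Its expected arc vector is $\frac{n-2}{n-1}x'$ within I, and $\frac1{n-1}$ on every arc at vertex 1. This vector satisfies the subtour constraints. Its cost is at most

$$d\cdot x'+\frac1{n-1}\sum_{u\in I}\bigl(d(1,u)+d(u,1)\bigr).$$

A Held-Karp solution on V contains a unit flow from 1 to u, and what remains is a unit flow from u to 1. Hence each summand is at most $z_{HK}$. ∎

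In the asymmetric case a constant gain is possible without excluding any cycles. For m = 2, the digraph below comes from the known four-vertex example with integrality gap 6/5 [6]. Other families with gap tending to 3/2 and beyond appear in [4]. The new point is that the number of arcs in a walk suffices to certify the gap.

**Theorem 6.** For every m ≥ 2 there are asymmetric distances with the triangle inequality on $n=m(2m+1)$ vertices such that $z_{HK}\le4m+2$ and $z_1\ge6m$.

**Proof:** Take nodes $a_i$ and $b_i$, with indices modulo m. The arcs $a_i\to a_{i+1}$ and $b_i\to b_{i+1}$ have length 2 and value $1-1/m$. The *cross arcs* $a_i\to b_{i+1}$ and $b_i\to a_{i+2}$ have length 3 and value 1/m.

These values give in-degree and out-degree one, and their cost is 4m+2. If a cut splits both m-cycles, it carries at least $2(1-1/m)\ge1$ in each direction. If it splits exactly one, it carries at least $(1-1/m)+1/m$. If it splits neither, it carries $m\cdot(1/m)$. So the subtour constraints hold.

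Replace each $a_i$ by a directed path on m vertices and each $b_i$ by a directed path on m+1 vertices. The new arcs have length 0 and value 1. Let vertex 1 lie on an a-path, and let d be the shortest path distance. Feasibility is preserved, so $z_{HK}\le4m+2$.

Any n-path expands into a closed walk of the same length with at least n arcs. Suppose that this walk traverses p of the paths and uses j cross arcs in each direction. Its length is 2(p+j). Its total advance in the index is p+j, which must be a multiple of m.

Since $(2m-1)(m+1)<n$, we have $p\ge2m$. If j = 0, only a-paths occur, and $pm\ge n$ gives $p>2m$. In every case $p+j>2m$, and hence $p+j\ge3m$. Thus every n-path has length at least 6m. ∎

For k = 1 and k = 2, the worst-case factor for asymmetric distances with the triangle inequality therefore lies between 3/2 and 2. We have not closed this gap. Nor have we determined the limiting symmetric factor for k ≥ 4, which lies between 10/9 and the integrality gap of the Held-Karp bound. Finally, the constant in Theorem 2 is large, so that theorem describes the asymptotic strength of the relaxations and does not predict the numerical values in [11].
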